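# Random Low-Rank Separators Are Efficiently Learnable from Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear separator of $n\times m$ images whose weight matrix has rank $k$ can be learned from $O(k(n+m))$ examples, provided one can find a low-rank matrix that fits them. Existing efficient methods are guaranteed to find one only for special data, such as Gaussian matrices, restricted isometries or single entries.

We make no assumption on the data, and ask instead that the separator be typical. Suppose that the labels come from a weight matrix $UV^\top$ whose two $k$-column factors are Gaussian and independent of the data. For every data distribution, our polynomial-time algorithm returns a separator of rank $O(k+\log nm)$ and error $\varepsilon$, with probability $1-\delta$, from $O((k+\log nm)(n+m))$ examples. The hidden factors are polynomial in $1/\varepsilon$ and $1/\delta$ and do not depend on the distribution. For minimizing a convex Lipschitz loss up to an additive error, only $V$ has to be random, and the labels are arbitrary.

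The method is a new data-dependent convex relaxation of rank, with a rounding procedure that is valid on every data set. Some restriction on the separator is necessary: the same rank guarantee for all separators would give quasi-polynomial randomized algorithms for NP.

## 1. Introduction

When an image is kept as a matrix $X\in\mathbb R^{n\times m}$, a linear decision rule takes the form $\operatorname{sign}(\langle W,X\rangle+b)$, where $\langle W,X\rangle=\operatorname{tr}(W^\top X)$. Wolf, Jhuang and Hazan [23] proposed to constrain the rank of $W$. They showed that rank $k$ lowers the VC dimension from $nm+1$ to about $k(n+m)$. They also gave two iterative methods for the resulting non-convex problems, without guarantees.

The VC bound holds for every distribution. The algorithmic guarantees obtained since then do not, and their assumptions fit images poorly. Pixels are strongly correlated, and their correlations need not factor into a row part and a column part. We ask whether an efficient algorithm can deliver the benefit of low rank on arbitrary data.

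We show that it can for most separators. Let $X_1,\dots,X_N$ be any matrices, and write

$$\mathcal AW=(\langle W,X_i\rangle)_{i=1}^N$$

for the vector of scores. Let $V\in\mathbb R^{m\times k}$ be Gaussian. For any convex 1-Lipschitz loss $\ell$, with probability $1-\delta$, our algorithm finds a matrix $\widehat W$ of rank $O((k+\log(nm/\delta))/\varepsilon^2)$ such that

$$\ell(\mathcal A\widehat W)\le \ell(\mathcal A(UV^\top))+\varepsilon\,\sigma(U)\qquad\text{for every }U\in\mathbb R^{n\times k}.$$

Here $\sigma(U)$ is the root mean square, over $V$, of the norm of the score vector of $UV^\top$ (Theorem 3). The algorithm is not given $V$. When $U$ is also random, the VC bound turns this into a learning guarantee for every distribution (Theorem 4). For constant accuracy and confidence and $k\ge\log nm$, the output has rank $O(k)$ and the sample size has the order of the VC dimension.

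The main difficulty is to obtain a low-rank matrix from a convex program. The usual approach samples rank-one matrices from a semidefinite solution. On general data the variance of the sampled scores can grow with the dimension, and constraints that prevent this directly would exclude the true separator. We identify, from the unlabeled data, the directions of score space responsible for the trouble. Errors in those directions can be cancelled by $O(\log nm)$ further rank-one terms whose right factors are drawn blindly. In the remaining directions one linear matrix inequality controls the variance, and most row spaces satisfy it.

Throughout, a *Gaussian* factor has independent standard normal entries, $\operatorname{sign}(0)=1$, and $C,c>0$ are absolute constants. We treat convex programs as solved exactly. Standard algorithms solve them in polynomial time to exponentially small additive error, within a ball of exponential radius. Our inequalities then hold up to that error for comparison matrices in that ball.

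### 1.1. Related Work

Low-rank classifiers have been trained by alternating optimization [23, 15] and by trace-norm regularization [11]. Their VC dimension, and that of their tensor versions, is studied in [23, 10].

Efficient recovery of a low-rank matrix is known under restricted isometry [17], from the signs of Gaussian measurements [16], and for isotropic measurements under moment conditions [12]. These results apply to every target, but to restricted data. The greedy method of [18] applies to any data, but its rank bound grows with a smoothness or condition parameter that can be polynomial in the dimension.

When each example is a single entry, the max norm [20] and the smoothed weighted trace norm [9] handle arbitrary distributions, and random projection [4] turns a small max norm into a small rank. Our norm extends this route to general examples. Weighting by marginals is taken from [9], whose bounds concern generalization and not the rank of the output. For general semidefinite programs, rank $O(\sqrt N)$ is attainable exactly [6]. Logarithmic rank is attainable approximately when the constraint matrices are positive semidefinite [19]. Our constraint matrices are indefinite.

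The closest model is that of Chandrasekaran, Meka and Stavropoulos [8]. They show that sparse regression is easy for every design when the support is random, with a sample size polynomial in the sparsity. A random row space is the low-rank counterpart of a random support. Here, however, even a quadratic loss in the number of parameters would be fatal, since $nm$ examples suffice for an ordinary SVM. Their error vanishes with the noise, while ours retains the term $\varepsilon\sigma(U)$.

Three further ideas are borrowed. Matrix-valued constraints on a semidefinite relaxation appear in the noncommutative Grothendieck problem [14]. Claim 1 is Buchholz's moment estimate [7]. The proof of Claim 2 follows the pattern of effective-dimension arguments for random features [5].

## 2. A norm for low-rank matrix separators

Fix $X_1,\dots,X_N\in\mathbb R^{n\times m}$, not all zero. Let

$$P=\sum_i X_iX_i^\top .$$

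Up to centering and transposition, this is the scatter matrix of 2DPCA [24]. We assume that $P$ is invertible. Otherwise we replace $\mathbb R^n$ by the span of the columns of the examples, which changes no score. Define $N\times N$ matrices $K,R$ and a linear map $\Phi$ by

$$K_{ij}=\operatorname{tr}(X_i^\top P^{-1}X_j),\qquad R=(I+K)^{-1},\qquad \Phi(Z)=\sum_{i,j}R_{ij}X_iZX_j^\top. \tag{1}$$

Since $K$ is a Gram matrix of $n\times m$ matrices, $0\prec R\preceq I$ and $\operatorname{rank}K\le nm$.

Call $(Z_1,Z_2,\mu)$ a *certificate* for $W$ if

$$\begin{pmatrix}Z_1&W\\W^\top&Z_2\end{pmatrix}\succeq0,\qquad \Phi(Z_2)\preceq\mu P. \tag{2}$$

Our substitute for rank is the seminorm

$$\|W\|_{\mathcal X}=\inf\ \tfrac12\big(\operatorname{tr}(PZ_1)+\mu\big),$$

where the infimum is over certificates for $W$.

If the examples are all $nm$ matrix units, $\|W\|_{\mathcal X}$ is $\sqrt{m/(m+1)}$ times the trace norm. If they are any $N$ distinct matrix units, it is at most $\sqrt N$ times the max norm. The role of $R$ is already visible for the single example $X_1=I_n$. Without $R$, the choice $Z_2=vv^\top$ would force $\mu\ge\|v\|^2$, which is about $n$ for a Gaussian $v$. With $R=1/(n+1)$, a constant $\mu$ suffices.

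For $v\in\mathbb R^m$, let $A(v)$ be the $N\times n$ matrix with rows $(X_iv)^\top$, so that $\mathcal A(uv^\top)=A(v)u$. Put

$$G(v)=R^{1/2}A(v)P^{-1/2}=\sum_{c=1}^m v_cG_c .$$

The definitions give $\sum_cA(e_c)^\top A(e_c)=P$ and $\sum_cA(e_c)P^{-1}A(e_c)^\top=K$. Therefore

$$\sum_cG_c^\top G_c\preceq I,\qquad \sum_cG_cG_c^\top=I-R\preceq I, \tag{3}$$

$$\Phi(vv^\top)=A(v)^\top RA(v)=P^{1/2}G(v)^\top G(v)P^{1/2}. \tag{4}$$

By (3), every $G_c$ maps into the range of $K$. The two bounds in (3) hold for all data, and they control every moment of $G$.

**Claim 1 (after Buchholz [7]).** *Let $v$ be Gaussian and $G=G(v)$. For every integer $p\ge1$, both $\mathbb E(G^\top G)^p$ and $\mathbb E(GG^\top)^p$ have operator norm at most $(2p-1)!!$.*

**Proof.** Let $H_c=\begin{pmatrix}0&G_c\\G_c^\top&0\end{pmatrix}$ and $H=\sum_cv_cH_c$. The two matrices in the claim are the diagonal blocks of $\mathbb EH^{2p}$. By Wick's formula, $\mathbb EH^{2p}$ is a sum over the $(2p-1)!!$ pairings of $\{1,\dots,2p\}$. The term of a pairing is $\sum H_{c_1}\cdots H_{c_{2p}}$, summed over index sequences that are constant on its pairs.

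By (3), $\sum_cH_c^2\preceq I$. Hence the map $J:x\mapsto\sum_cH_cx\otimes e_c$ is a contraction, and so is its adjoint $J^\top:x\otimes e_c\mapsto H_cx$. Give each pair its own tensor factor $\mathbb R^m$, and read the positions from right to left. At the first member of a pair apply $J$, creating its factor. At the second apply $J^\top$, removing that factor. This product of contractions equals the term of the pairing, which therefore has norm at most 1. □

We use two standard tail bounds.

* **Ahlswede–Winter [1].** If $D_1,\dots,D_L$ are independent symmetric $d\times d$ matrices with $\|\mathbb Ee^{D_l}\|\le a$, then $\Pr[\lambda_{\max}(\sum_lD_l)\ge t]\le d\,a^Le^{-t}$.
* **Tropp [21].** Let $M_c$ be fixed $d_1\times d_2$ matrices with $\sum_cM_cM_c^\top\preceq I$ and $\sum_cM_c^\top M_c\preceq I$. For independent uniform signs $s_c$, $\Pr[\|\sum_cs_cM_c\|\ge t]\le(d_1+d_2)e^{-t^2/2}$.

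For $U\in\mathbb R^{n\times k}$ define

$$\sigma(U)^2=\operatorname{tr}(U^\top PU)=\sum_i\|U^\top X_i\|_F^2 .$$

For fixed $U$ and Gaussian $V$, this equals $\mathbb E\|\mathcal A(UV^\top)\|_2^2$.

**Theorem 1 (Norm of a typical separator).** *Fix any data and $\delta\in(0,1)$. Let $V\in\mathbb R^{m\times k}$ and $\kappa$ be given by one of the following.*

*(a) $V$ is Gaussian, and $\kappa=2k+4\ln(n/\delta)$.*

*(b) $V$ is obtained from any fixed matrix with rows of norm at most 1 by multiplying the rows by independent uniform signs, and $\kappa=2\ln(2knm/\delta)$.*

*Then with probability at least $1-\delta$,*

$$\|UV^\top\|_{\mathcal X}\le\sqrt\kappa\,\sigma(U)\qquad\text{for all }U\in\mathbb R^{n\times k}.$$

**Proof.** Let $v_1,\dots,v_k$ be the columns of $V$. We first show that with probability at least $1-\delta$,

$$\sum_jG(v_j)^\top G(v_j)\preceq\kappa I. \tag{5}$$

In case (a), Claim 1 gives

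$$\big\|\mathbb Ee^{G^\top G/4}\big\|\le\sum_{p\ge0}\frac{(2p-1)!!}{4^p\,p!}=\sqrt2 .$$

By the Ahlswede–Winter bound, (5) fails with probability at most $n2^{k/2}e^{-\kappa/4}\le\delta$.

In case (b), let $\rho_c\in\mathbb R^k$ be the fixed rows and $s_c$ the signs. Stacking the matrices $G(v_j)$ vertically gives $\sum_cs_cM_c$, where $M_c=\rho_c\otimes G_c$. By (3),

$$\sum_cM_c^\top M_c=\sum_c\|\rho_c\|^2G_c^\top G_c\preceq I,\qquad \sum_cM_cM_c^\top\preceq I_k\otimes\sum_cG_cG_c^\top\preceq I .$$

After restricting to the range of $K$, we have $d_1+d_2\le knm+n\le2knm$. Tropp's bound with $t=\sqrt\kappa$ proves (5).

By (4) and (5), $\Phi(VV^\top)\preceq\kappa P$. Thus for every $U$ and $t>0$, the triple $(tUU^\top,\ VV^\top/t,\ \kappa/t)$ is a certificate for $UV^\top$. Its value is $(t\sigma(U)^2+\kappa/t)/2$, and the infimum over $t$ is $\sqrt\kappa\,\sigma(U)$. □

## 3. Rank-k SVM

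A *loss* is an efficiently computable convex function $\ell:\mathbb R^N\to[0,\infty)$ that is 1-Lipschitz in the Euclidean norm.

**Problem 1 (Rank-constrained fitting).** *Given $X_1,\dots,X_N$ and a loss $\ell$, minimize $\ell(\mathcal AW)$ subject to $\operatorname{rank}W\le k$.*

The hinge loss $N^{-1/2}\min_b\sum_i(1-y_i(z_i+b))_+$ is a loss, and so is the regression error $\|z-y\|_2$. The margin term of an SVM can also be included. The square root of

$$\|W\|_F^2+\lambda\min_b\sum_i\big(1-y_i(\langle W,X_i\rangle+b)\big)_+^2$$

is a loss for the data set consisting of the matrices $\sqrt\lambda X_i$ and the $nm$ matrix units.

### 3.1. Relaxation and rounding algorithm

The algorithm has one integer parameter $L\ge1$. Put $L_0=\lceil48\ln(4nm)\rceil$.

1. Compute $P$, $R$ and $\Phi$.
2. Minimize $\ell(\mathcal AW)+2(\operatorname{tr}(PZ_1)+\mu)/\sqrt L$ over $W,Z_1,Z_2,\mu$, subject to (2).
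3. Independently draw $v_1,\dots,v_L$ from $N(0,Z_2)$ and $g_1,\dots,g_{L_0}$ from $N(0,I_m)$. Let $\widehat V$ have these $L+L_0$ columns.
4. Minimize $\ell(\mathcal A(\widehat U\widehat V^\top))$ over $\widehat U$.
5. If the value of step 4 is at most that of step 2, return $\widehat W=\widehat U\widehat V^\top$. Otherwise return to step 3.

Steps 2 and 4 are convex. For the hinge loss, step 4 trains an ordinary linear classifier on the features $X_i\widehat V$.

### 3.2. Analysis

Constraint (2) controls the sampling error only in the norm $(z^\top Rz)^{1/2}$, which can be much smaller than $\|z\|_2$. The vectors $g_l$ make up the difference. Let

$$T=\Big\{\mathcal A\Big(\sum_{l=1}^{L_0}u_lg_l^\top\Big):u_l\in\mathbb R^n\Big\}.$$

**Claim 2.** *With probability at least $3/4$, every $z\in\mathbb R^N$ satisfies $\operatorname{dist}(z,T)^2\le2z^\top Rz$.*

**Proof.** Let $Y_l=G(g_l)G(g_l)^\top$ and $D_l=I-R-Y_l$. By (3), $\mathbb ED_l=0$ and $D_l\preceq I$. By Claim 1, $\mathbb ED_l^2\preceq\mathbb EY_l^2\preceq3I$. Since $e^x\le1+x+x^2$ for $x\le1$,

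$$\big\|\mathbb Ee^{D_l/12}\big\|\le1+\tfrac3{144}\le e^{1/48}.$$

All $D_l$ are supported on the range of $K$, which has dimension at most $nm$. The Ahlswede–Winter bound gives

$$\Pr\Big[\lambda_{\max}\Big(\sum_lD_l\Big)\ge L_0/2\Big]\le nm\,e^{L_0/48-L_0/24}\le\tfrac14 .$$

Outside this event, $R+\frac1{L_0}\sum_lY_l\succeq I/2$. Multiplying on both sides by $R^{-1/2}$ gives

$$I+F\succeq\tfrac12R^{-1},\qquad\text{where } F=\frac1{L_0}\sum_lA(g_l)P^{-1}A(g_l)^\top .$$

The range of $F$ is $T$. Hence the orthogonal projection $\Pi$ onto $T^\perp=\ker F$ satisfies $\Pi\preceq(I+F)^{-1}\preceq2R$. □

**Claim 3.** *Let $(Z_1,Z_2,\mu)$ be a certificate for $W$. Let $(a_l,v_l)$, $l=1,\dots,L$, be independent centered normal vectors whose covariance is the block matrix in (2). Then $z=\mathcal A\big(W-\frac1L\sum_la_lv_l^\top\big)$ satisfies*

$$\mathbb E\,z^\top Rz\le2\mu\operatorname{tr}(PZ_1)/L .$$

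**Proof.** Write one sample as $a=F_1g$, $v=F_2g$, with $g$ Gaussian. Then $F_1F_1^\top=Z_1$, $F_2F_2^\top=Z_2$ and $\mathbb E\,av^\top=W$. For a matrix $Y$, put $B=F_1^\top YF_2$. Then

$$\operatorname{Var}(a^\top Yv)=\operatorname{Var}(g^\top Bg)=\|B\|_F^2+\operatorname{tr}(B^2)\le2\|B\|_F^2=2\operatorname{tr}(Z_1YZ_2Y^\top).$$

Let $Y_j=\sum_i(R^{1/2})_{ji}X_i$. The $j$-th coordinate of $R^{1/2}z$ has mean zero and variance $\operatorname{Var}(a^\top Y_jv)/L$. Also $\sum_jY_jZ_2Y_j^\top=\Phi(Z_2)$. Summing over $j$ and using (2),

$$\mathbb E\,z^\top Rz\le\frac2L\operatorname{tr}\big(Z_1\Phi(Z_2)\big)\le\frac{2\mu}L\operatorname{tr}(PZ_1).\qquad\square$$

The next theorem assumes nothing about either the data or the target.

**Theorem 2 (Rounding).** *For every data set, loss $\ell$ and $L\ge1$, the algorithm runs steps 3–5 at most twice in expectation. Its output has rank at most $L+L_0$ and satisfies*

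$$\ell(\mathcal A\widehat W)\le\inf_W\Big\{\ell(\mathcal AW)+\frac{4\|W\|_{\mathcal X}}{\sqrt L}\Big\}. \tag{6}$$

**Proof.** The right side of (6) is the value of step 2. It is therefore enough to show that each trial passes step 5 with probability at least $1/2$.

Let $(W,Z_1,Z_2,\mu)$ be the solution of step 2. Extend the vectors $v_l$ of step 3 to pairs $(a_l,v_l)$ as in Claim 3. By Markov's inequality, $z^\top Rz\le8\mu\operatorname{tr}(PZ_1)/L$ with probability at least $3/4$. With probability at least $1/2$, both this bound and the conclusion of Claim 2 hold. Then there are vectors $u_l$ for which $W'=\frac1L\sum_la_lv_l^\top+\sum_lu_lg_l^\top$ satisfies

$$\|\mathcal A(W-W')\|_2\le\frac{4\sqrt{\mu\operatorname{tr}(PZ_1)}}{\sqrt L}\le\frac{2(\operatorname{tr}(PZ_1)+\mu)}{\sqrt L}.$$

The matrix $W'$ is a candidate in step 4. Since $\ell$ is 1-Lipschitz, its loss is at most the value of step 2. □

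**Theorem 3 (Rank-$k$ SVM on arbitrary data).** *Fix any data and $\varepsilon,\delta\in(0,1)$. Let $V$ and $\kappa$ be as in either case of Theorem 1. With probability at least $1-\delta$ over $V$, the following holds for every loss $\ell$. The algorithm with $L=\lceil16\kappa/\varepsilon^2\rceil$ returns, in expected polynomial time, a matrix of rank at most $L+L_0$ with*

$$\ell(\mathcal A\widehat W)\le\inf_{U\in\mathbb R^{n\times k}}\big\{\ell(\mathcal A(UV^\top))+\varepsilon\,\sigma(U)\big\}.$$

**Proof.** Take $W=UV^\top$ in (6) and apply Theorem 1. □

The good event depends only on $V$ and the unlabeled data. The labels and the factor $U$ may be chosen after $V$ is drawn. In particular, the theorem covers adversarial label noise and symmetric targets $VV^\top$.

## 4. Low-rank selection SVM

The rank needed for a classification task is usually unknown, so we also consider minimizing it.

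**Problem 2 (Low-rank selection).** *Given linearly separable examples $(X_i,y_i)$ with $X_i\ne0$, and $\varepsilon>0$, find $W$ of small rank and an offset $b$ that misclassify at most $\varepsilon N$ examples.*

### 4.1. Doubling algorithm

1. Form the data set $\bar X_i=X_i/\|X_i\|_F$ and the loss
$$\ell(z)=\min_{\beta\in\mathbb R}\Big(\sum_i\big(1-y_i(z_i+\beta/\|X_i\|_F)\big)_+^2\Big)^{1/2}.$$
2. For each power of two $L=1,2,4,\dots$ not exceeding $m$, run the algorithm of Section 3.1, and take the minimizing $\beta$ as the offset. Return the first separator with training error at most $\varepsilon$.
3. If there is none, return a separator with no training errors, found by linear programming.

The function $\ell$ is convex and 1-Lipschitz, and $\ell^2$ bounds the number of training errors. To show that a random separator has few examples near its boundary, we need one estimate.

**Claim 4.** *Let $s\ge0$, where $s^2$ is a convex combination of squares of standard normal variables. For $\gamma\in(0,1]$, $\mathbb E\min(1,\gamma/s)\le2\gamma\ln(9/\gamma)$.*

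**Proof.** We have $\min(1,\gamma/s)\le\sqrt2\,\gamma(\gamma^2+s^2)^{-1/2}$, and the right side is convex in $s^2$. By Jensen's inequality, its expectation is at most its expectation when $s^2=g^2$ for one standard normal $g$. Splitting at $|g|=1$,

$$\mathbb E(\gamma^2+g^2)^{-1/2}\le\int_0^1\frac{dt}{\sqrt{\gamma^2+t^2}}+1\le\ln(3/\gamma)+1\le\ln(9/\gamma).\qquad\square$$

We also need the VC bound, which we derive as in [23]. A separator of rank at most $r$ is a polynomial of degree two in $q=r(n+m)+1$ parameters. By Warren's theorem [22], $d\ge q$ such polynomials have at most $(8ed/q)^q$ strict sign patterns. At $d=8q$ this is less than $2^d$. Any labeling can be made strict by slightly increasing the offset, so the VC dimension is less than $8q$.

**Theorem 4 (Learning under every distribution).** *Let $\varepsilon,\delta\in(0,1)$ and $b\in\mathbb R$. Let $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{m\times k}$ be independent and Gaussian, and label each $X$ by $\operatorname{sign}(\langle UV^\top,X\rangle+b)$. Put*

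$$r=C\Big(k+\ln\frac{2nm}\delta\Big)\frac{\ln^2(2/(\varepsilon\delta))}{(\varepsilon\delta)^3}.$$

*The doubling algorithm, which is not given $k$, runs in expected polynomial time and has the following guarantees.*

*(a) For any fixed nonzero $X_1,\dots,X_N$, with probability at least $1-\delta$ its output has rank at most $r$ and training error at most $\varepsilon$.*

*(b) Let the examples be drawn i.i.d. from any distribution $\mathcal D$ on nonzero matrices, independently of $(U,V)$. If $N\ge C\,r(n+m)\ln(2/\varepsilon)/\varepsilon$, then with probability at least $1-2\delta$ its output has rank at most $r$ and error at most $2\varepsilon$ under $\mathcal D$.*

*Both probabilities include the draw of $U$ and $V$.*

**Proof.** (a) Let $\gamma=c\,\varepsilon\delta/\ln(2/(\varepsilon\delta))$, with $c$ small enough that $\gamma\le1$ and $2\gamma\ln(9/\gamma)\le\varepsilon\delta/12$. Put

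$$f_i=\frac{\langle UV^\top,X_i\rangle+b}{\|X_i\|_F},\qquad s_i=\frac{\|\bar X_iV\|_F}{\sqrt k}.$$

Given $V$, the variable $f_i$ is normal with variance $ks_i^2$. Hence

$$\Pr\big[|f_i|<\gamma\sqrt k\ \big|\ V\big]\le\min(1,\gamma/s_i).$$

The singular value decomposition of $\bar X_i$ shows that $s_i^2$ is a convex combination of squared standard normals. By Claim 4, $\Pr[|f_i|<\gamma\sqrt k]\le\varepsilon\delta/12$.

For the normalized data, $\mathbb E\,\sigma(U)^2=kN$. By Markov's inequality and Theorem 1, each of the following events has probability at least $1-\delta/3$:

* At most $\varepsilon N/4$ indices satisfy $|f_i|<\gamma\sqrt k$.
* $\sigma(U)^2\le3kN/\delta$.
* The conclusion of Theorem 1 holds with $\kappa=2k+4\ln(3n/\delta)$.

Assume all three. Consider $W=UV^\top/(\gamma\sqrt k)$ with offset $b/(\gamma\sqrt k)$. Its slack on example $i$ is $(1-|f_i|/(\gamma\sqrt k))_+$, so

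$$\ell(\mathcal AW)\le\tfrac12\sqrt{\varepsilon N},\qquad \|W\|_{\mathcal X}\le\frac1\gamma\sqrt{3\kappa N/\delta}.$$

By (6), every $L\ge L_*=192\kappa/(\gamma^2\varepsilon\delta)$ gives $\ell(\mathcal A\widehat W)\le\sqrt{\varepsilon N}$, and hence training error at most $\varepsilon$. If the algorithm stops in step 2, its output therefore has rank at most $2L_*+L_0$. If it reaches step 3, then $m<2L_*$ and the same bound holds. This bound is at most $r$.

(b) Apply (a) conditionally on the unlabeled sample. Next we use the relative deviation bound [3]. For a class of VC dimension $d$, a sample of size $C(d\ln(2/\varepsilon)+\ln(2/\delta))/\varepsilon$ ensures, with probability $1-\delta$, that every member with training error at most $\varepsilon$ has true error at most $2\varepsilon$. Apply this, conditionally on $(U,V)$, to the separators of rank at most $r$. □

### 4.2. Extension to regression

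For real-valued responses the factor $U$ can be arbitrary. This gives a guarantee for matrix sensing in which no condition number appears.

**Proposition 1.** *Let $X$ be a centered normal random matrix with any covariance, and write $\|D\|_\Sigma^2=\mathbb E\langle D,X\rangle^2$. Fix any $U\in\mathbb R^{n\times k}$. Let $W=UV^\top$ with $V$ Gaussian, and put $\tau^2=\mathbb E_V\|W\|_\Sigma^2$. Suppose that we observe $y=\mathcal AW+\xi$ on $N$ i.i.d. copies of $X$, independent of $V$, with arbitrary noise $\xi$.*

*Let $\varepsilon\in(0,1)$, $r=C(k+\ln(2nm))/\varepsilon^2$ and $N\ge Cr(n+m)$. In expected polynomial time we can find $\widehat W$ of rank at most $r$ such that, with probability at least $0.9$,*

$$\|\widehat W-W\|_\Sigma\le\varepsilon\tau+8\|\xi\|_2/\sqrt N .$$

**Proof.** Since $\mathbb E\,\sigma(U)^2=N\tau^2$, we have $\sigma(U)\le6\tau\sqrt N$ except with probability $1/36$. Apply Theorem 3 with $\ell(z)=\|z-y\|_2$, accuracy $\varepsilon/24$ and $\delta=1/30$. By the triangle inequality,

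$$\|\mathcal A(\widehat W-W)\|_2\le2\|\xi\|_2+\varepsilon\tau\sqrt N/4 .$$

We pass to the population norm by the small-ball argument [13]. For every $D$, the halfspace $\{X:\langle D,X\rangle\ge\|D\|_\Sigma/2\}$ has probability more than $0.3$. By uniform convergence and the VC bound above, except with probability $1/30$, each such halfspace with $\operatorname{rank}D\le r+k$ contains at least $N/4$ examples. Hence $\|D\|_\Sigma\le4\|\mathcal AD\|_2/\sqrt N$ for all these $D$. Take $D=\widehat W-W$. □

## 5. Relation to the zero-norm problem

Theorem 4 allows an exceptional set of separators. We show that this is unavoidable, because the worst case contains feature selection.

Amaldi and Kann [2] proved that, for every $\alpha>0$, approximating the sparsest solution of a feasible linear system in $p$ variables within a factor $2^{\log^{1-\alpha}p}$ is NP-hard under quasi-polynomial reductions. The following reduction transfers this to low-rank selection with constant training error.

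**Proposition 2.** *Suppose that a randomized polynomial-time algorithm, on every set of $n\times n$ examples separable with rank $k$, finds a separator of rank $k\cdot\operatorname{polylog}n$ and training error at most $1/8$. Then NP has randomized quasi-polynomial algorithms.*

**Proof.** Let $Bx=h$ be an integer system in $p$ variables, with $h\ne0$, whose sparsest solution $x^*$ has $s$ nonzero entries. We use matrices indexed by $0,\dots,p$, with matrix units $E_{ac}$. Let $Q_1,\dots,Q_J$ list the units $E_{ac}$ with $a\ne c$, together with $\operatorname{diag}(-h_l,B_{l1},\dots,B_{lp})$ for each equation $l$. All of them are orthogonal to $W^*=\operatorname{diag}(1,x^*)$, which has rank $s+1$.

For $t=1,\dots,2J$, put $Q(t)=\sum_jt^{j-1}Q_j$ and create the four examples

$$\pm\big(E_{00}+MQ(t)\big),\qquad\pm\big(E_{00}-MQ(t)\big).$$

Each is labeled by its outer sign, and $M$ is a large integer. The matrix $W^*$ separates these $8J$ examples.

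Let $(\widehat W,\hat b)$ make at most $J$ errors. Then for at least $J$ values of $t$ it classifies all four examples correctly, which implies $\widehat W_{00}>M|\langle\widehat W,Q(t)\rangle|$. Rescale so that $\widehat W_{00}=1$. Lagrange interpolation at these values of $t$ gives

$$|\langle\widehat W,Q_j\rangle|\le\eta:=J(2J+1)^J/M\qquad\text{for all }j .$$

Let $S=\{a\ge1:|\widehat W_{aa}|>p\eta\}$. The principal submatrix on $S$ is strictly diagonally dominant, so $|S|\le\operatorname{rank}\widehat W$. The vector with entries $\widehat W_{aa}$ on $S$ and zero elsewhere satisfies each equation up to an error of $\eta(1+p^2\max_{l,a}|B_{la}|)$.

The squared distance from $h$ to the span of any set of columns of $B$ is a ratio of integer Gram determinants. It is therefore either zero or at least $2^{-\mathrm{poly}}$, where the polynomial is in the input length. For a suitable $M$ of polynomial bit length, $h$ thus lies in the span of the columns in $S$. Gaussian elimination now finds a solution with at most $(s+1)\operatorname{polylog}p$ nonzero entries, and the result of [2] applies. □

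## 6. Conclusions

We introduced a convex relaxation of rank that adapts to the data and can be rounded on every data set. Most low-rank separators have small norm in this relaxation. As a result, they can be learned in polynomial time under any distribution chosen independently of them, by a separator that itself has low rank. The rank guarantee cannot extend to all separators unless NP has randomized quasi-polynomial algorithms.

Our rank bound grows polynomially in $1/\varepsilon$, so it gives neither exact recovery nor the optimal dependence of the sample size on the error. We do not know whether rank $k\cdot\operatorname{polylog}(nm/\varepsilon)$ is attainable on arbitrary data. We also do not know whether Theorem 4, like Theorem 3, holds with only one random factor.
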